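\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\hx}{\hat{x}}
\newcommand{\bx}{\bar{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lmax}{L_{\mathrm{max}}}
\newcommand{\Lres}{L_{\mathrm{res}}}
\newcommand{\AsySPCD}{\textsc{AsySPCD}}

\title{Asynchronous Stochastic Coordinate Descent:\\
A Short Proof of the Liu--Wright Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu and Wright
on asynchronous stochastic proximal coordinate descent with
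inconsistent reads. All three of its conclusions (a linear rate, a
$1/k$ rate, and a bound on the ratio of successive steps) are obtained
under the original hypotheses and with the original constants. Both
rates come from one inequality, summed with two choices of weights. The
ratio bound, on which the original proof rests, is not needed for the
rates and is proved separately in a few lines. As a by-product, the same
rate bounds hold for delays of order $n^{1/2}$ rather than $n^{1/4}$.
\end{abstract}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\; F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i),
\end{equation}
in which $f:\R^n\to\R$ is convex and continuously differentiable, and
each $g_i:\R\to\R\cup\{\infty\}$ is proper, closed, and convex.

Liu and Wright \cite{LW} proposed solving \eqref{eq:problem} with
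\AsySPCD, a method in which several cores apply proximal coordinate
steps to a shared vector without waiting for one another. A core may miss
any of the last $\tau$ updates, so the point at which it evaluates the
gradient need not be an iterate. Their main theorem shows that, for
suitable steplengths, the method keeps the convergence rates of serial
coordinate descent.

Their proof has three stages. An induction shows that the expected
squared step cannot shrink by more than a factor $\rho$ per iteration.
This ratio bound is used to show that the expected objective decreases.
It is then used again in an expansion of the distance to the solution
set, where one of three error terms requires a double sum along the path
of missed updates.

Three observations remove most of this work.
\begin{itemize}
\item The coordinate Lipschitz conditions say that $f$ is smooth in the
$\ell_1$ norm. One use of the descent lemma in that norm replaces the
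double sum.
\item The whole effect of a step is captured by averaging a single
separable function. This gives one inequality with a free comparison
point, which replaces both the descent argument and the distance
expansion.
\item The errors in that inequality need only have a nonpositive weighted
sum. The ratio bound on the unknown steps can therefore be replaced by a
ratio bound on explicit weights, which holds by inspection.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and the origins of our
tools. Section~\ref{sec:alg} fixes the model, Section~\ref{sec:main}
states the results, and Section~\ref{sec:concl} concludes. The complete
proofs are in Appendix~\ref{app}.

\subsection*{Notation and Assumption}

We mostly keep the notation of \cite{LW}.
\begin{itemize}
\item $(x)_i$ is component $i$ of $x$, $e_i$ is the $i$th unit vector,
and $\|\cdot\|$ is the Euclidean norm.
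\item $\Omega:=\operatorname{dom}g$. This set is a product of intervals.
\item $S$ is the set of minimizers of $F$, $F^*$ is the minimum, and
$\PS$ is the projection onto $S$.
\item $\cP_h(y):=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$ is the proximal map
of a proper closed convex function $h$. We use the standard fact that
$\|\cP_h(y)-\cP_h(y')\|\le\|y-y'\|$.
\end{itemize}
The function $F$ is \emph{optimally strongly convex} with parameter $l>0$
if
\begin{equation}\label{eq:osc}
F(x)-F^*\ge\frac l2\|x-\PS(x)\|^2\quad\text{for all }x\in\Omega.
\end{equation}

\begin{assumption}\label{ass}
Problem \eqref{eq:problem} has a minimizer.
\end{assumption}

\subsection*{Lipschitz Constants}

As in \cite{LW}, $\Lres$ and $\Lmax$ are positive constants such that,
whenever $x$ and $x+te_i$ lie in $\Omega$,
\begin{equation}\label{eq:lip}
\|\nabla f(x+te_i)-\nabla f(x)\|\le\Lres|t|,\qquad
\|\nabla f(x+te_i)-\nabla f(x)\|_\infty\le\Lmax|t|,
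\end{equation}
and they are chosen so that $\Lambda:=\Lres/\Lmax\ge1$.

\section{Related Work}\label{sec:related}

For \emph{serial stochastic coordinate descent}, the basic rates are due
to Nesterov \cite{Nes}, Richt\'arik and Tak\'a\v{c} \cite{RT}, and Lu and
Xiao \cite{LX}. Averaging separable functions over the random coordinate
is standard in that literature. So is the potential, also used in
\cite{LW}, that adds the squared distance to a multiple of the objective
gap.

Among \emph{later analyses of the asynchronous method}, two are closest
to this paper. Cheung, Cole, and Tao \cite{CCT} compare the progress of a
stale step with that of a serial step and amortize the shortfall. They
give a short analysis in the model used here, and a much longer one
without its independence assumption. Their linear rate is stated for
strongly convex $F$, with different constants. Traor\'e, Salzo, and Villa
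\cite{TSV} add a weighted memory of the last $\tau$ steps to the
objective and derive a chain of estimates for this potential. They cover
nonuniform sampling and longer steps, and prove convergence of the
iterates. Their sublinear bound has an additional term depending on
$\tau$, and their linear bound contracts once every $\tau+1$ iterations.
Their Lemma~2.8 and Proposition~3.7 are the counterparts of our
\eqref{eq:mz} and \eqref{eq:onestep}. Both papers already allow delays of
order $\sqrt n$. To our knowledge, neither recovers
Theorem~\ref{thm:LW} as stated. The argument below needs neither a
comparison with the serial step nor a memory term.

The \emph{weighted summation of delay errors} is an existing technique.
Aytekin, Feyzmahdavian, and Johansson \cite{AFJ} used it for incremental
aggregated gradient methods. Zhang \cite{Zha} combined their lemma with a
one-step inequality to treat those methods under \eqref{eq:osc}. Stich
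and Karimireddy \cite{SK} use slowly increasing weights for delayed
stochastic gradients. Feyzmahdavian and Johansson \cite{FJ} develop
general sequence lemmas to replace induction proofs, and apply them to
ARock \cite{ARock}, a coordinate method with a different update. Step~2
of our proof is a version of this technique.

The \emph{remaining tools} are also known: the three-point inequality for
proximal steps \cite{CT}; its use at both the current point and a
solution \cite{BT}; the view of a gradient at a shifted point as an
inexact model \cite{DGN}; and the $\ell_1$ geometry of coordinate methods
\cite{Nut}. Carson and Ma \cite{CM} use the mean-square triangle
inequality for asynchronous linear solvers. Our proof of the ratio bound
is the induction of \cite{LW}, shortened by working with root mean
squares. Our contribution is to combine these tools into a short proof
that loses nothing in the constants.

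\section{Algorithm}\label{sec:alg}

Fix $x_0\in\Omega$ and $\gamma>0$, and put $\alpha:=\gamma/\Lmax$. At
iteration $j=0,1,\dots$, a core holds a possibly outdated copy $\hx_j$ of
the shared vector. The step it would take in all coordinates at once
leads to
\[
\bx_{j+1}:=\cP_{\alpha g}\bigl(x_j-\alpha\nabla f(\hx_j)\bigr).
\]
\AsySPCD\ computes and writes only one random component $i(j)$ of this
point:
\[
(x_{j+1})_{i(j)}=(\bx_{j+1})_{i(j)},\qquad
(x_{j+1})_i=(x_j)_i\quad\text{for }i\ne i(j).
\]
Write $\delta_j:=x_{j+1}-x_j$, with $\delta_j:=0$ for $j<0$. In the
inconsistent-read model with delay bound $\tau\in\{0,1,2,\dots\}$, the
set $K(j)$ of missed updates satisfies
\begin{equation}\label{eq:read}
x_j-\hx_j=\sum_{d\in K(j)}\delta_d,\qquad
K(j)\subseteq\{j-\tau,\dots,j-1\}.
\end{equation}
All $x_j$ and $\bx_{j+1}$ lie in the box $\Omega$. So does $\hx_j$, since
each of its components was read from some iterate.\footnote{We use
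$\hx_j\in\Omega$ only to apply the Lipschitz bounds. If \eqref{eq:lip}
holds on all of $\R^n$, the proofs cover arbitrary sets $K(j)$ in
\eqref{eq:read}.}

Let $\cF_j$ be the history generated by $i(0),\dots,i(j-1)$ and
$K(0),\dots,K(j)$, and let $\E_j$ denote expectation given $\cF_j$. The
index $i(j)$ is uniform on $\{1,\dots,n\}$ and independent of $\cF_j$.
This independence is implicit in \cite{LW}, where $\hx_j$ is held fixed
when averaging over $i(j)$; see \cite{Man,CCT} for discussion. There are
finitely many histories of each length, so all expectations below are
finite sums.

\section{Main Results}\label{sec:main}

We first state the theorem to be proved, which is Theorem~4.1 of
\cite{LW}. For $\rho>1$, set
\[
\theta:=\sum_{t=1}^{\tau}\rho^{t/2},\qquad
\theta':=\sum_{t=1}^{\tau}\rho^{t},\qquad
\psi:=1+\frac{\tau\theta'}{n}+\frac{2\Lambda\theta}{\sqrt n}.
\]

\begin{theorem}[Liu and Wright]\label{thm:LW}
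Let Assumption~\ref{ass} hold, let $\rho>1+4/\sqrt n$, and let $\gamma>0$
satisfy
\begin{equation}\label{eq:LWstep}
\gamma\le\frac1\psi,\qquad
\gamma\le\frac{\sqrt n(1-\rho^{-1})-4}{4(1+\theta)\Lambda}.
\end{equation}
Then, for every $j\ge1$,
\begin{gather}
\E\|x_{j-1}-\bx_j\|^2\le\rho\,\E\|x_j-\bx_{j+1}\|^2,\label{eq:ratio}\\
\E F(x_j)-F^*\le
\frac{n\bigl(\Lmax\|x_0-\PS(x_0)\|^2+2\gamma(F(x_0)-F^*)\bigr)}
{2\gamma(n+j)}.\label{eq:sub}
\end{gather}
If \eqref{eq:osc} holds as well, then
\begin{multline}\label{eq:lin}
\E\|x_j-\PS(x_j)\|^2+\frac{2\gamma}{\Lmax}(\E F(x_j)-F^*)\\
\le\Bigl(1-\frac{l}{n(l+\gamma^{-1}\Lmax)}\Bigr)^{j}
\Bigl(\|x_0-\PS(x_0)\|^2+\frac{2\gamma}{\Lmax}(F(x_0)-F^*)\Bigr).
\end{multline}
\end{theorem}

Our proof splits this theorem into two independent statements, each with
weaker hypotheses.

\begin{theorem}\label{thm:split}
Let Assumption~\ref{ass} hold, and let $\rho>1$ and $\gamma>0$.
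\begin{itemize}
\item[(a)] The rate \eqref{eq:sub}, and under \eqref{eq:osc} the rate
\eqref{eq:lin}, hold whenever
\begin{equation}\label{eq:conda}
\rho^{-1}\le1-\frac1n\qquad\text{and}\qquad
\gamma\Bigl(1+\frac{2\Lambda\theta}{\sqrt n}+\frac{\theta^2}{n}\Bigr)\le1.
\end{equation}
\item[(b)] The ratio bound \eqref{eq:ratio} holds whenever
\begin{equation}\label{eq:condb}
2+\gamma\Lambda(1+\theta)\le\sqrt n\,(1-\rho^{-1/2}).
\end{equation}
\end{itemize}
\end{theorem}

Part (a) allows $\rho=n/(n-1)$, for which $\theta$ is close to $\tau$ as
long as $\tau$ is small compared with $n$. This choice gives the
following result.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and suppose that $n\ge2$,
$3\Lambda\tau\le\sqrt n$, and $\gamma=1/2$. Put
$C:=\Lmax\|x_0-\PS(x_0)\|^2+F(x_0)-F^*$. Then
$\E F(x_j)-F^*\le nC/(n+j)$ for all $j\ge1$. Under \eqref{eq:osc}, we also
have
\[
\E F(x_j)-F^*\le\Bigl(1-\frac{l}{n(l+2\Lmax)}\Bigr)^jC.
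\]
\end{corollary}

These are the bounds of \cite[Corollary~4.2]{LW}, where they are proved
under the stronger condition $4e\Lambda(\tau+1)^2\le\sqrt n$. By Markov's
inequality, $F(x_j)-F^*\le\epsilon$ with probability at least $1-\eta$ as
soon as either bound is at most $\epsilon\eta$. The high-probability
estimate \cite[Theorem~4.3]{LW} therefore extends to the same range of
delays.

\section{Conclusions}\label{sec:concl}

The rates of \AsySPCD\ follow from a serial-style argument with one error
term, once staleness is measured in the $\ell_1$ norm. The second
steplength bound of Liu and Wright, which causes their restriction
$\tau=O(n^{1/4})$, is needed only for the ratio bound. Like the original
theorem, our results assume that the read does not depend on the
coordinate being updated.

\appendix

\section{Proofs of Main Results}\label{app}

\subsection{Preliminaries}

For all $x,y\in\Omega$,
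\begin{align}
\|\nabla f(y)-\nabla f(x)\|&\le\Lres\|y-x\|_1,\label{eq:l1grad}\\
f(y)&\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\Lmax\|y-x\|_1^2.
\label{eq:l1desc}
\end{align}
Indeed, we can move from $x$ to $y$ one coordinate at a time without
leaving $\Omega$. Summing \eqref{eq:lip} along the way gives
\eqref{eq:l1grad}, and also
$\|\nabla f(y)-\nabla f(x)\|_\infty\le\Lmax\|y-x\|_1$. The latter implies
$\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle\le t\Lmax\|y-x\|_1^2$,
and integrating over $t\in[0,1]$ gives \eqref{eq:l1desc}.

Given $\cF_j$, each component of $x_{j+1}$ is taken from $\bx_{j+1}$ with
probability $1/n$, and from $x_j$ otherwise. Hence, for any separable
function $\phi:\Omega\to\R$ determined by $\cF_j$,
\begin{equation}\label{eq:avg}
\E_j\,\phi(x_{j+1})=\Bigl(1-\frac1n\Bigr)\phi(x_j)+\frac1n\phi(\bx_{j+1}).
\end{equation}

We measure the full step and the staleness by
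\[
r_j:=\bigl(\E\|\bx_{j+1}-x_j\|^2\bigr)^{1/2},\qquad
s_j:=\bigl(\E\|x_j-\hx_j\|_1^2\bigr)^{1/2},
\]
with $r_j:=0$ for $j<0$. The vector $\delta_j$ has at most one nonzero
component, so $\|\delta_j\|_1=\|\delta_j\|$. Applying \eqref{eq:avg} to
$\|\cdot-x_j\|^2$, and then Minkowski's inequality to the bound
$\|x_j-\hx_j\|_1\le\sum_{t=1}^\tau\|\delta_{j-t}\|$ from \eqref{eq:read},
we get
\begin{equation}\label{eq:rs}
\E\|\delta_j\|^2=\frac{r_j^2}{n},\qquad
s_j\le\frac1{\sqrt n}\sum_{t=1}^{\tau}r_{j-t}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:split}}

\begin{proof}[Proof of (a)]
\emph{Step 1: one iteration.} We claim that, for every $z\in\Omega$
determined by $\cF_j$,
\begin{equation}\label{eq:onestep}
\E\bigl[\|x_{j+1}-z\|^2+2\alpha F(x_{j+1})\bigr]
\le\E\Bigl[\|x_j-z\|^2+2\alpha\Bigl(1-\frac1n\Bigr)F(x_j)
+\frac{2\alpha}{n}F(z)\Bigr]+\eps_j,
\end{equation}
where
\[
\eps_j:=\frac1n\Bigl[\gamma\bigl(r_j^2+2\Lambda r_js_j+s_j^2\bigr)-r_j^2\Bigr].
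\]
Consider the separable functions
\[
m(y):=f(x_j)+\langle\nabla f(\hx_j),y-x_j\rangle+g(y),\qquad
\phi(y):=2\alpha m(y)+\|y-x_j\|^2+\|y-z\|^2.
\]
The point $\bx_{j+1}$ minimizes $h(y):=2\alpha m(y)+\|y-x_j\|^2$, which is
strongly convex with modulus $2$. Thus
$h(\bx_{j+1})+\|\bx_{j+1}-z\|^2\le h(z)$, which says exactly that
$\phi(\bx_{j+1})\le\phi(z)$. Since $m(x_j)=F(x_j)$, identity
\eqref{eq:avg} gives
\begin{equation}\label{eq:model}
\E_j\bigl[2\alpha m(x_{j+1})+\|\delta_j\|^2+\|x_{j+1}-z\|^2\bigr]
\le\|x_j-z\|^2+2\alpha\Bigl(1-\frac1n\Bigr)F(x_j)+\frac{2\alpha}{n}m(z).
\end{equation}

It remains to replace $m$ by $F$ on each side. Bounding $f(x_j)$ by
\eqref{eq:l1desc} at $\hx_j$, and then using convexity of $f$, we have
\begin{equation}\label{eq:mz}
\E m(z)\le\E\bigl[f(\hx_j)+\langle\nabla f(\hx_j),z-\hx_j\rangle+g(z)\bigr]
+\frac{\Lmax}{2}s_j^2\le\E F(z)+\frac{\Lmax}{2}s_j^2.
\end{equation}
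By \eqref{eq:l1desc} at $x_j$,
\begin{equation}\label{eq:mx}
\begin{aligned}
\E\bigl[F(x_{j+1})-m(x_{j+1})\bigr]
&\le\E\langle\nabla f(x_j)-\nabla f(\hx_j),\delta_j\rangle
+\frac{\Lmax}{2}\E\|\delta_j\|^2\\
&\le\frac{\Lres}{n}r_js_j+\frac{\Lmax}{2n}r_j^2,
\end{aligned}
\end{equation}
where the second line uses $\E_j\delta_j=(\bx_{j+1}-x_j)/n$,
\eqref{eq:l1grad}, and the Cauchy--Schwarz inequality. Take expectations
in \eqref{eq:model}, and insert \eqref{eq:mz}, \eqref{eq:mx}, and
$\E\|\delta_j\|^2=r_j^2/n$. As $\alpha\Lmax=\gamma$ and
$\alpha\Lres=\gamma\Lambda$, the result is \eqref{eq:onestep}.

\medskip
\emph{Step 2: the errors have a nonpositive sum.} Let $J\ge1$, and let
$w_0,w_1,\dots$ be positive weights with $w_{j+1}\le\rho w_j$. In the norm
$\|a\|_w:=(\sum_{j=0}^{J-1}w_ja_j^2)^{1/2}$, the shifted sequence
$(r_{j-t})_j$ has length at most $\rho^{t/2}\|r\|_w$, because
$w_{d+t}\le\rho^tw_d$ for $d\ge0$ and $r_d=0$ for $d<0$. So \eqref{eq:rs}
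gives $\|s\|_w\le\theta\|r\|_w/\sqrt n$. By the Cauchy--Schwarz inequality
and \eqref{eq:conda},
\begin{equation}\label{eq:sum}
\sum_{j=0}^{J-1}w_j\eps_j\le\frac{\|r\|_w^2}{n}
\Bigl[\gamma\Bigl(1+\frac{2\Lambda\theta}{\sqrt n}+\frac{\theta^2}{n}\Bigr)-1\Bigr]
\le0.
\end{equation}

\medskip
\emph{Step 3: telescoping.} Put $D_j:=\E\|x_j-\PS(x_j)\|^2$ and
$G_j:=2\alpha(\E F(x_j)-F^*)$, and note that
$D_{j+1}\le\E\|x_{j+1}-\PS(x_j)\|^2$. The choices $z=\PS(x_j)$ and $z=x_j$
in \eqref{eq:onestep} give
\begin{align}
D_{j+1}+G_{j+1}&\le D_j+G_j-G_j/n+\eps_j,\label{eq:rec1}\\
G_{j+1}&\le G_j+\eps_j.\label{eq:rec2}
\end{align}
Adding $(j+1)/n$ times \eqref{eq:rec2} to \eqref{eq:rec1} yields
\[
D_{j+1}+\frac{n+j+1}{n}G_{j+1}\le D_j+\frac{n+j}{n}G_j+w_j\eps_j,
\qquad w_j:=\frac{n+j+1}{n}.
\]
Here $w_{j+1}/w_j\le n/(n-1)\le\rho$. Summing over $j<J$ and using
\eqref{eq:sum}, we obtain $\frac{n+J}{n}G_J\le D_0+G_0$, which is
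\eqref{eq:sub}.

Under \eqref{eq:osc} we have $G_j\ge\alpha lD_j$, that is,
$G_j\ge\frac{\alpha l}{1+\alpha l}(D_j+G_j)$. Then \eqref{eq:rec1} gives
\[
D_{j+1}+G_{j+1}\le\kappa(D_j+G_j)+\eps_j,\qquad
\kappa:=1-\frac{l}{n(l+\alpha^{-1})}\ge1-\frac1n\ge\rho^{-1}.
\]
Multiply by $w_j:=\kappa^{-(j+1)}$, sum over $j<J$, and use \eqref{eq:sum}
again. This gives $\kappa^{-J}(D_J+G_J)\le D_0+G_0$, which is
\eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $j\ge1$. By \eqref{eq:read}, each of $\hx_j$ and $\hx_{j-1}$ is $x_0$
plus a sum of distinct updates $\delta_d$ with $d\le j-1$, and both sums
include every $d<j-1-\tau$. Hence
$\|\hx_j-\hx_{j-1}\|_1\le\sum_{t=0}^\tau\|\delta_{j-1-t}\|$.
Nonexpansiveness of $\cP_{\alpha g}$ and \eqref{eq:l1grad} now give
\begin{align*}
\|x_{j-1}-\bx_j\|
&\le\|\delta_{j-1}\|+\|x_j-\bx_{j+1}\|+\|\bx_{j+1}-\bx_j\|\\
&\le\|x_j-\bx_{j+1}\|+2\|\delta_{j-1}\|
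+\gamma\Lambda\sum_{t=0}^{\tau}\|\delta_{j-1-t}\|.
\end{align*}
Suppose inductively that $r_{k-1}\le\rho^{1/2}r_k$ for all $k<j$; this is
trivial for $k\le0$. Then $r_{j-1-t}\le\rho^{t/2}r_{j-1}$ for all $t\ge0$.
By Minkowski's inequality, \eqref{eq:rs}, and \eqref{eq:condb},
\[
r_{j-1}\le r_j+\frac{2+\gamma\Lambda(1+\theta)}{\sqrt n}\,r_{j-1}
\le r_j+(1-\rho^{-1/2})\,r_{j-1}.
\]
Thus $r_{j-1}\le\rho^{1/2}r_j$, which is \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LW}}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:split}. The second bound in
\eqref{eq:LWstep} gives
\[
4+4\gamma\Lambda(1+\theta)\le\sqrt n(1-\rho^{-1})\le2\sqrt n(1-\rho^{-1/2}).
\]
This implies \eqref{eq:condb}, and also $1-\rho^{-1}\ge4/\sqrt n\ge1/n$,
which is the first half of \eqref{eq:conda}. The second half follows from
$\gamma\psi\le1$, because $\theta^2\le\tau\theta'$ by the Cauchy--Schwarz
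inequality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Take $\rho=n/(n-1)$. Since $\tau\le\tau^2\le n/9$, Bernoulli's inequality
gives $\rho^{-\tau}\ge1-\tau/n\ge8/9$. Hence
$\theta\le\tau\rho^\tau\le9\tau/8$ and $\Lambda\theta/\sqrt n\le3/8$. As
$\Lambda\ge1$,
\[
1+\frac{2\Lambda\theta}{\sqrt n}+\frac{\theta^2}{n}
\le\Bigl(1+\frac38\Bigr)^2<2.
\]
So \eqref{eq:conda} holds for $\gamma=1/2$, and the two bounds follow from
\eqref{eq:sub} and \eqref{eq:lin}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFJ} A.~Aytekin, H.~R. Feyzmahdavian, and M.~Johansson,
\emph{Analysis and implementation of an asynchronous optimization
algorithm for the parameter server}, arXiv:1610.05507, 2016.

\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative
shrinkage-thresholding algorithm for linear inverse problems}, SIAM J.
Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{CM} E.~Carson and Y.~Ma, \emph{Asynchronous Jacobi and randomized
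Gauss--Seidel methods in shared and distributed memory: A unified
convergence-rate analysis}, arXiv:2609.15605, 2026.

\bibitem{CT} G.~Chen and M.~Teboulle, \emph{Convergence analysis of a
proximal-like minimization algorithm using Bregman functions}, SIAM J.
Optim., 3 (1993), pp.~538--543.

\bibitem{CCT} Y.~K. Cheung, R.~Cole, and Y.~Tao, \emph{Fully asynchronous
stochastic coordinate descent: A tight lower bound on the parallelism
achieving linear speedup}, Math. Program., 190 (2021). arXiv:1811.03254.

\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov, \emph{First-order
methods of smooth convex optimization with inexact oracle}, Math.
Program., 146 (2014), pp.~37--75.

\bibitem{FJ} H.~R. Feyzmahdavian and M.~Johansson, \emph{Asynchronous
iterations in optimization: New sequence results and sharper algorithmic
guarantees}, J. Mach. Learn. Res., 24 (2023). arXiv:2109.04522.

\bibitem{LW} J.~Liu and S.~J. Wright, \emph{Asynchronous stochastic
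coordinate descent: Parallelism and convergence properties}, SIAM J.
Optim., 25 (2015), pp.~351--376. arXiv:1403.3862.

\bibitem{LX} Z.~Lu and L.~Xiao, \emph{On the complexity analysis of
randomized block-coordinate descent methods}, Math. Program., 152 (2015),
pp.~615--642.

\bibitem{Man} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht,
K.~Ramchandran, and M.~I. Jordan, \emph{Perturbed iterate analysis for
asynchronous stochastic optimization}, SIAM J. Optim., 27 (2017),
pp.~2202--2229.

\bibitem{Nes} Y.~Nesterov, \emph{Efficiency of coordinate descent methods
on huge-scale optimization problems}, SIAM J. Optim., 22 (2012),
pp.~341--362.

\bibitem{Nut} J.~Nutini, M.~Schmidt, I.~Laradji, M.~Friedlander, and
H.~Koepke, \emph{Coordinate descent converges faster with the
Gauss--Southwell rule than random selection}, in Proceedings of the
International Conference on Machine Learning, 2015.

\bibitem{ARock} Z.~Peng, Y.~Xu, M.~Yan, and W.~Yin, \emph{ARock: An
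algorithmic framework for asynchronous parallel coordinate updates}, SIAM
J. Sci. Comput., 38 (2016), pp.~A2851--A2879.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}, \emph{Iteration complexity
of randomized block-coordinate descent methods for minimizing a composite
function}, Math. Program., 144 (2014), pp.~1--38.

\bibitem{SK} S.~U. Stich and S.~P. Karimireddy, \emph{The error-feedback
framework: SGD with delayed gradients}, J. Mach. Learn. Res., 21 (2020).

\bibitem{TSV} C.~Traor\'e, S.~Salzo, and S.~Villa, \emph{Convergence of an
asynchronous block-coordinate forward-backward algorithm for convex
composite optimization}, Comput. Optim. Appl., 86 (2023).
arXiv:2201.05498.

\bibitem{Zha} H.~Zhang, \emph{Linear convergence of the proximal
incremental aggregated gradient method under quadratic growth condition},
arXiv:1702.08166, 2017.

\end{thebibliography}

\end{document}
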